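# Decorrelation Is Necessary: Optimal Gaussian Inference in Adaptive Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deshpande, Mackey, Syrgkanis and Taddy showed that $W$-decorrelation turns adaptively collected data into asymptotically normal estimates, given only rough knowledge of the sampling policy. Their conditions are sufficient, and their variance is not optimal. We prove a converse and find the optimal variance. For any prescribed class of designs, a statistic that is nearly Gaussian under all policies in the class yields decorrelating weights with the same variance and nearly no bias. The bound depends on neither the sample size nor the number of covariates. It leads to an efficiency bound in which a least favorable martingale replaces the least favorable direction. This bound is attained whenever the Gram matrix is known up to bounded factors. We solve three cases explicitly. In one of them, only the possible limits of the normalized Gram matrix are known, and Gaussian estimation of the parameter at the usual rate is possible exactly when these limits are totally ordered.

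## 1 Introduction

Suppose we observe $n$ pairs $(y_i,x_i)\in\mathbb R\times\mathbb R^p$ with
$$y_i=\langle x_i,\beta\rangle+\varepsilon_i,\tag{1}$$
where each covariate is chosen after the earlier outcomes have been seen. The analyst may not know the rule that made these choices, but usually knows something about the designs it can produce. Write $X$ for the design matrix and $S=X^\top X$. Such knowledge commonly takes one of three forms.

1. *An information floor.* The covariates come from a known action set, and $\lambda_{\min}(S)\ge L$.
2. *A limit set.* After deterministic scaling, $S$ is close to a known set of matrices. A one-point set is the stability condition of Lai and Wei (1982).
3. *An exploration schedule.* In each phase of the experiment, the information collected per round lies in a known range.

Deshpande et al. (2018) proved that a floor, together with exploration or commuting covariates, lets one correct least squares so that its bias is negligible. The variance of their estimate exceeds $\sigma^2/L$ by a diverging factor. This leaves a basic question open:

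> Given what is known about the design, when does an asymptotically normal estimator exist, and how small can its variance be?

Our contributions are as follows.

- **A converse to decorrelation.** The best normal approximation available to any statistic equals, up to logarithmic factors, the smallest imbalance available to well-adapted weights (Theorem 1). No factor is lost in the variance.
- **The optimal variance.** We give an efficiency bound for every class of designs. A decorrelated estimator attains it when $S$ is known up to bounded factors (Theorem 4).
- **Exact solutions.** For each of the three forms of knowledge above, we determine whether Gaussian inference at the usual rate is possible and find the optimal constant (Theorems 5–7).

Section 2 states the results, Section 3 discusses earlier work, and Section 4 works out examples. The proofs are in Appendix A.

## 2 Main results: optimal decorrelation

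Let $\mathcal G_i$ be the information available once $x_i$ has been chosen and before $y_i$ is seen. In the *general model*, for fixed $\sigma>0$ and $\tau<\infty$,
$$\mathbb E[\varepsilon_i\mid\mathcal G_i]=0,\qquad \mathbb E[\varepsilon_i^2\mid\mathcal G_i]=\sigma^2,\qquad \mathbb E[|\varepsilon_i|^3\mid\mathcal G_i]\le\tau\sigma^3 .$$
In the *Gaussian model*, $\varepsilon_i$ is $N(0,\sigma^2)$ given $\mathcal G_i$. Our lower bounds hold already in the Gaussian model with $\sigma$ known. We write $S_i=\sum_{j\le i}x_jx_j^\top$ and $\|z\|_M^2=z^\top Mz$. Matrix norms are operator norms.

We first recall the result to be improved. Deshpande et al. set
$$w_i=\frac{(I-\sum_{j<i}w_jx_j^\top)x_i}{\lambda+\|x_i\|^2},\qquad \hat\beta^d=\hat\beta_{\rm OLS}+W(y-X\hat\beta_{\rm OLS}),\tag{2}$$
where $W=[w_1,\dots,w_n]$. Their Theorem 4 assumes that $\mathbb E\|I-WX\|^2=o(1/\log n)$ and that $\lambda_{\min}(S)>\lambda\log\log n$ with probability at least $1-1/n$. It concludes that the squared bias is negligible next to the variance, which has order $\sigma^2/\lambda$. They obtain normality under a further moment stability assumption, or for orthogonal arms.

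We describe the analyst's knowledge by a **design class** $\mathcal D$, a nonempty set of $n\times p$ matrices of rank $p$. To avoid questions of measurability we take $\mathcal D$ countable. A policy chooses $x_i$ from the past data and its own randomness. It is **admissible** if its design always lies in $\mathcal D$. Estimators may depend on $\mathcal D$ but are not told the policy.

### 2.1 Decorrelation with general weights

Fix a matrix $A=A(X)\in\mathbb R^{k\times p}$ for each $X\in\mathcal D$. We seek a statistic $T\in\mathbb R^k$ for which $T-A\beta$ is nearly $N(0,\sigma^2I_k)$. The matrix $A$ specifies both the target and the precision:

- $A=\Omega^{-1/2}$ asks for an estimate of $\beta$ with covariance $\sigma^2\Omega$;
- $A=v^\top/\sqrt V$ asks for an estimate of $\langle v,\beta\rangle$ with variance $\sigma^2V$.

Letting $A$ vary with $X$ allows design-dependent standard errors.

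**Definition 1.** Weights $W(X)=[w_1,\dots,w_n]\in\mathbb R^{k\times n}$ are *well-adapted* if $w_i$ depends only on $x_1,\dots,x_i$. They are *feasible* if also $WW^\top\preceq I_k$ on $\mathcal D$. Their *imbalance* is
$$r(W)=\sup_{X\in\mathcal D}\|(A-WX)S^{-1/2}\|.$$
We let $r^*$ be the infimum of $r(W)$ over feasible weights.

> **Algorithm 1.** Given feasible weights $W$, draw $\zeta\sim N(0,I_k)$ independently of the data and return
> $$T_W=A\hat\beta_{\rm OLS}+W(y-X\hat\beta_{\rm OLS})+\sigma(I_k-WW^\top)^{1/2}\zeta .$$

The last term supplies any variance that the weights left unused. The error splits into a bias and a variance part:
$$T_W-A\beta=\underbrace{(A-WX)(\hat\beta_{\rm OLS}-\beta)}_{\mathsf b}+\underbrace{W\varepsilon+\sigma(I_k-WW^\top)^{1/2}\zeta}_{\mathsf v}.\tag{3}$$
To control $\mathsf b$ we use a deterministic matrix $\Sigma\succ0$ and a number $H$ such that
$$S\succeq\Sigma,\qquad \log\det(I+\Sigma^{-1}S)\le H.\tag{4}$$
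If $\|x_i\|\le1$ and $S\succeq LI$, we may take $H=p\log(1+n/L)$. If $p$ is fixed and $S$ is known up to bounded factors, then $H=O(1)$.

### 2.2 Decorrelation is necessary

Let $T$ be any statistic, possibly nonlinear or randomized. Its error in the Gaussian model is
$$\delta(T)=\sup\big|\,\mathbb P\{\langle e,T-A\beta\rangle\le\sigma z\}-\Phi(z)\big|,$$
where the supremum runs over $\beta\in\mathbb R^p$, admissible policies, unit vectors $e\in\mathbb R^k$ and $z\in\mathbb R$.

**Theorem 1 (Normality and balance).** *For every design class $\mathcal D$ and every $A$, the following hold.*

*(a) If some statistic has $\delta(T)\le\delta$, where $0<\delta\le1/10$, then*
$$r^*\le Ck^2\,\delta\log(1/\delta)$$
*for a universal constant $C$.*

*(b) If (4) holds on $\mathcal D$ and $W$ is feasible with $r(W)\le r$, where $0<r<1$, then*
$$\delta(T_W)\le r+r\sqrt{H+2\log(1/r)}.$$

*(c) A statistic with $\delta(T)=0$ exists if and only if some feasible $W$ satisfies $WX=A$ on $\mathcal D$.*

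Part (a) is the main point. It places no condition on the designs and involves neither $n$ nor $p$. The same $A$ appears in both directions, so the logarithms affect only the accuracy of the normal approximation. For example, if $k$ is fixed and $H=n^{o(1)}$, then any variance that some statistic achieves with polynomially small error is also achieved with polynomially small error by Algorithm 1.

The idea behind (a) is as follows. If the influence of $\varepsilon_i$ on a statistic depends on later covariates, a policy can look at $\varepsilon_i$ and choose those covariates so as to create bias. A statistic that resists every policy must therefore have a nearly well-adapted linear part.

### 2.3 A central limit theorem and the optimal variance

From now on all objects may depend on $n$, while $k$ is fixed.

**Proposition 2.** *In the general model, let $w_i$ be $\mathcal G_i$-measurable with $WW^\top\preceq I_k$, and let (4) hold with probability tending to one. If*
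$$\max_i\|w_i\|\to0\quad\text{and}\quad\sqrt H\,\|(A-WX)S^{-1/2}\|\to0\quad\text{in probability},$$
*then $T_W-A\beta\Rightarrow N(0,\sigma^2I_k)$. If $H=o(n)$, then $\hat\sigma^2=\|y-X\hat\beta_{\rm OLS}\|^2/n$ is consistent and may replace $\sigma^2$ in Algorithm 1.*

For $A=v^\top/\sqrt V$, the interval $\sqrt V\,(T_W\pm\hat\sigma\,\Phi^{-1}(1-\alpha/2))$ thus has limiting coverage $1-\alpha$. The proposition also covers policies that stay in $\mathcal D$ only with probability tending to one. For these, set the weights to zero once the design can no longer be completed within $\mathcal D$.

The estimator (2) is a special case. With $M=I-WX$, its weights satisfy the telescoping identity
$$I-MM^\top=\sum_i(2\lambda+\|x_i\|^2)w_iw_i^\top .$$
Suppose that $p$ is fixed, the covariates are bounded, $\lambda\to\infty$, and the two hypotheses recalled after (2) hold. Then Proposition 2 applies to $\sqrt{2\lambda}\,W$ with $A=\sqrt{2\lambda}\,I$, and the term in $\zeta$ tends to zero. Moment stability is not needed.

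Call $A$ **attainable** if there are statistics with $\delta(T)\to0$. We say that a covariance $\Omega$, or a variance $V$ for $\langle v,\beta\rangle$, is attainable if the corresponding $A$ is. Both are measured in units of $\sigma^2$. Let $h=\sup_{X\in\mathcal D}\max_i x_i^\top S^{-1}x_i$ be the largest leverage.

**Corollary 3.** *If $A$ is attainable, then $r^*\to0$. Conversely, if (4) holds on $\mathcal D$ and $\sqrt H\,r^*\to0$, then Algorithm 1 attains $A$. If moreover $Hh\to0$, its weights can be chosen so that the normal limit holds uniformly in the general model.*

When $H=O(1)$, the condition $r^*\to0$ is therefore necessary and sufficient. When $H$ diverges, the two conditions differ by the factor $\sqrt H$, and we do not close this gap in general.

We next express the optimal variance as the inverse of an information. For $v\ne0$ and $\eta>0$, define
$$\mathcal I_\eta=\inf\ \mathbb E\Big[\sum_{i=1}^n\langle x_i,u_i\rangle^2+\eta\,\|u_n\|_S^2\Big].\tag{5}$$
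The infimum runs over adapted processes $(x_i,u_i)_{i\le n}$ on finite filtered probability spaces such that $X\in\mathcal D$, the sequence $(u_i)$ is a martingale in $\mathbb R^p$, and $\langle v,\mathbb Eu_n\rangle=1$.

**Theorem 4 (Efficiency bound).** *With the infimum taken over well-adapted $w\in\mathbb R^n$,*
$$\frac1{\mathcal I_\eta}=\inf_w\ \sup_{X\in\mathcal D}\Big\{\|w\|^2+\frac1\eta\|v-X^\top w\|^2_{S^{-1}}\Big\}.\tag{6}$$
*If the variance $V_n$ is attainable for $\langle v,\beta\rangle$, then*
$$\liminf_{n\to\infty}V_n\,\mathcal I_\eta\ge1\quad\text{for every }\eta>0.\tag{7}$$
*If (4) holds on $\mathcal D$ with $H=O(1)$, then (7) is also sufficient.*

For a single design, (5) equals $(1+\eta)/(v^\top S^{-1}v)$, and (7) is the classical bound. Adaptivity allows the least favorable direction to move as a martingale while the design follows it. For finite $\mathcal D$, the right side of (6) is a convex program, although it can be very large. We now solve three cases directly. In each, $p$ is fixed, and the attaining estimators can be taken to be asymptotically normal in the general model.

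### 2.4 Information floors

Let $p\ge2$, and let $\mathcal X$ be a fixed bounded countable set spanning $\mathbb R^p$. Let $\mathcal D$ consist of all designs with rows in $\mathcal X$ and $S\succeq LI$, where $L\to\infty$ and $L=o(n)$.

**Theorem 5.** *For fixed $\Omega\succ0$, the covariance $\Omega/L$ is attainable if and only if $\mathcal X$ lies on $p$ lines through the origin and*
$$\Omega\succeq\sum_{j=1}^p b_jb_j^\top ,$$
*where $b_j$ is a unit vector orthogonal to every line except the $j$th.*

For orthogonal arms the optimal covariance is $\sigma^2I/L$. Corollary 9 of Deshpande et al. needs a variance much larger than $\sigma^2\log\log n/L$.

The theorem also shows how far their orthogonality assumption can be relaxed. Linear independence is enough. With one further direction in the action set, no estimator of $\beta$ is asymptotically normal at rate $\sqrt L$.

### 2.5 Beyond stability

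Let $\mathcal K$ be a nonempty compact set of positive definite matrices. We absorb any deterministic normalization into the covariates. Take $\rho=\rho_n\to0$ with $n\rho^2\to\infty$, and let $\mathcal D$ consist of all designs with rational entries such that
$$\max_i\|x_i\|\le\rho,\qquad\min_{K\in\mathcal K}\|S-K\|\le\rho .$$
Call $K$ and $K'$ *comparable* if $K\preceq K'$ or $K'\preceq K$. A set of pairwise comparable matrices is a *chain*. A nonempty compact chain has a least element, namely its member of smallest trace.

**Theorem 6.** *(a) A fixed covariance $\Omega$ is attainable if and only if $\mathcal K$ is a chain and $\Omega\succeq K_{\min}^{-1}$, where $K_{\min}$ is its least element.*

*(b) Fix $v\neq0$, and let $\mathcal K_0$ be the set of maximizers of $v^\top K^{-1}v$ over $\mathcal K$. A fixed variance $V$ is attainable for $\langle v,\beta\rangle$ if and only if all of the following hold:*

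- *(i) $V\ge\max_{K\in\mathcal K}v^\top K^{-1}v$;*
- *(ii) the vector $K^{-1}v$ is the same for all $K\in\mathcal K_0$;*
- *(iii) every member of $\mathcal K\setminus\mathcal K_0$ is comparable with every member of $\mathcal K$.*

Stability is the case of a single matrix. The case $\mathcal K=\mathcal K_0$ corresponds to the directional stability of Shen et al. (2026). Whenever Gaussian inference is possible here, it costs no more than the worst fixed design. On the other hand, for $p\ge2$, knowing only that $I\preceq S\preceq1.01\,I$ permits no finite variance for any nonzero contrast.

The weights for part (a) are explicit. Let $K_i$ be the least member of $\mathcal K$ with $S_i\preceq K_i+\rho I$. Then replace the scalar regularizer in (2) by the information still expected:
$$w_i=\Big(I-\sum_{j<i}w_jx_j^\top\Big)\,(K_i+2\rho I-S_{i-1})^{-1}x_i.\tag{8}$$
Algorithm 1 is run with $\Omega^{-1/2}W$.

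### 2.6 Exploration schedules

Let $\mathcal X$ be finite. Fix nonempty compact convex sets $\mathcal C_1,\dots,\mathcal C_B$ of positive definite matrices in the convex hull of $\{xx^\top:x\in\mathcal X\}$. Take $n=Bm^2$, and divide time into $B$ phases, each made of $m$ blocks of $m$ rounds. Let $\mathcal D$ consist of the designs with rows in $\mathcal X$ for which the average of $x_ix_i^\top$ over each block of phase $b$ is within $m^{-1/3}$ of $\mathcal C_b$.

Consider a policy for which the conditional mean of $x_ix_i^\top$ given the past lies in $\mathcal C_b$ throughout phase $b$. By Azuma's inequality, its design is in $\mathcal D$ with probability tending to one.

Write $\operatorname{conv}f$ for the largest convex function below $f$, and define
$$q_b(u)=\min_{K\in\mathcal C_b}u^\top Ku,\qquad J_{B+1}=0,\qquad J_b=\operatorname{conv}(q_b+J_{b+1}).$$

**Theorem 7.** *For fixed $V>0$, the variance $VB/n$ is attainable for $\langle v,\beta\rangle$ if and only if*
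$$V\ge\Big(\min_{\langle v,u\rangle=1}J_1(u)\Big)^{-1}.$$
*For $B=1$ the right side equals $\max_{K\in\mathcal C_1}v^\top K^{-1}v$.*

Without the convex envelopes, the formula would give the variance of the worst fixed design. The envelopes therefore account for the entire cost of adaptivity.

## 3 Related work

The decomposition (3) and the notion of well-adapted weights are due to Deshpande et al. (2018). Khamaru et al. (2021) refined the weights to follow the shape of $S$, and proved normality without the moment stability assumption. Ying et al. (2023) used predictable weights in estimating equations. Both papers augment the data when needed, and spending a fixed variance budget adaptively goes back at least to Fisher (1998). Theorem 1(b) and Proposition 2 are routine extensions of these ideas. The weights in Theorem 5 apply the stopping rule of Lai and Siegmund (1983) to each line. To our knowledge, the converse in Theorem 1, the bound (5), and the characterizations in Theorems 5–7 are new.

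Khamaru et al. (2021), Lattimore (2023) and Hu and Simchi-Levi (2026) give lower bounds on estimation error or confidence width. These hold up to constants, on specially built designs. Lin et al. (2023) show how the error improves when few coordinates are adaptive. Our bounds concern normality, apply to any specified class, and have exact constants. Shen et al. (2026) prove efficiency under directional stability, and Theorem 6(b) determines how far that condition can be weakened in fixed dimension.

When the policy is known, propensity weights are available (Hadad et al., 2021; Leiner et al., 2026), and our lower bounds do not restrict such methods. For batched experiments, Zhang et al. (2020) combine batchwise statistics, and Chen and Andrews (2023) derive optimal procedures under a conditional validity requirement.

Several tools in our proofs are borrowed. The decomposition in Lemma 8 is the dynamic programming form of optional decomposition (Kramkov, 1996), and its last step is the argument behind the level-one inequality (Talagrand, 1996). The link between martingale splitting and convex envelopes comes from Aumann and Maschler (1995). The obstruction in Theorem 6 is related to Kadison's (1951) theorem that incomparable symmetric matrices have no greatest lower bound.

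## 4 Examples

We evaluate the bounds in the two settings that Deshpande et al. study by simulation. The numbers below are computed from the theorems.

### 4.1 Multi-armed bandits

Consider two arms and the average reward, so that $v=(1/2,1/2)$. Under $\varepsilon$-greedy sampling with $\varepsilon=0.1$, each arm has probability at least $\pi_0=0.05$ in every round. Theorem 7 with one phase gives the optimal variance
$$\frac{\sigma^2}{4\pi_0(1-\pi_0)\,n}\approx5.26\,\frac{\sigma^2}n .$$
Keeping only the first $\pi_0n$ pulls of each arm gives $10\sigma^2/n$. The theory for (2) requires a variance much larger than $\sigma^2/n$.

Now suppose that the first half of the experiment is known to be balanced. On the line $u_1+u_2=2$ we have $q_1\ge1$ and $\operatorname{conv}q_2\ge4\pi_0(1-\pi_0)$. Both hold with equality at $(1,1)$, which is the midpoint of the two minimizers of $q_2$ on that line. The optimal variance is therefore
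$$\frac{2\sigma^2}{(1+4\pi_0(1-\pi_0))\,n}\approx1.68\,\frac{\sigma^2}n .$$
The worst fixed design has variance about $1.25\,\sigma^2/n$. Here adaptivity has a strictly positive cost for every asymptotically normal estimator.

### 4.2 Autoregressive time series

In an AR(2) model with one unit root and one stable root, the normalized Gram matrix has a diagonal limit with one random entry. With roots at both $1$ and $-1$, both entries are random (Chan and Wei, 1988).

Restrict the random entries to an interval $[a,b]$ with $0<a<b$. The first limit set, $\{\operatorname{diag}(\gamma,\xi):\xi\in[a,b]\}$, is a chain. For designs in the corresponding class, (8) gives the optimal covariance $\sigma^2\operatorname{diag}(1/\gamma,1/a)$.

The second limit set contains the incomparable matrices $\operatorname{diag}(a,b)$ and $\operatorname{diag}(b,a)$, whose inverses agree on no nonzero vector. By Theorem 6(b), Gaussian inference at this scale must use more than the limit set.

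## A Proofs of main results

We rescale so that $\sigma=1$, and write $N$ for a standard normal variable. We often use $\|XS^{-1/2}\|=1$. It implies that changing the weights by a matrix of norm $\gamma$ changes the imbalance by at most $\gamma$.

### A.1 Proof of Theorem 1(a)

**Lemma 8.** *Let $0<\delta<1$, and let $f:\mathcal D\times\mathbb R^n\to[-R,R]$ be measurable. Suppose that $|\mathbb Ef(X,y)|\le2R\delta$ under every admissible policy in the Gaussian model with $\beta=0$. For fixed $X$ and $\varepsilon\sim N(0,I_n)$, put $g(X)=\mathbb E[f(X,\varepsilon)\varepsilon]$. Then there is a well-adapted $w$ with*
$$\sup_{X\in\mathcal D}\|g(X)-w(X)\|\le4R\delta\Big(1+\sqrt{2\log(1/\delta)}\Big).$$

*Proof.* On prefixes of members of $\mathcal D$, define $U_n=f$ and, going backwards,
$$\bar U_i(x_{\le i},\varepsilon_{<i})=\mathbb E_{\varepsilon_i}U_i(x_{\le i},\varepsilon_{\le i}),\qquad U_{i-1}(x_{<i},\varepsilon_{<i})=\sup_{x_i}\bar U_i(x_{\le i},\varepsilon_{<i}).$$
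The supremum is over the countably many continuations allowed by $\mathcal D$. All these functions are measurable and take values in $[-R,R]$.

At $\beta=0$ the outcomes equal the noise. Consider the policy that picks the first continuation, in a fixed enumeration, that comes within $\gamma/n$ of the supremum. It is admissible and has $\mathbb Ef\ge U_0-\gamma$. Letting $\gamma\downarrow0$ gives $U_0\le2R\delta$.

Now fix $X\in\mathcal D$ and let $\varepsilon\sim N(0,I_n)$. Put $d_i=U_{i-1}-\bar U_i\ge0$ and $D=\sum_id_i$. Telescoping gives
$$f=U_0+\sum_{i=1}^n(U_i-\bar U_i)-D,\tag{9}$$
and the summands $U_i-\bar U_i$ are martingale differences. Playing $X$ regardless of the outcomes is admissible, so
$$\mathbb ED=U_0-\mathbb Ef\le4R\delta .$$
Moreover, $d_i$ depends only on $\varepsilon_{<i}$, and
$$\mathbb E\Big[\sum_{j\ge i}d_j\,\Big|\,\varepsilon_{<i}\Big]=U_{i-1}-\mathbb E[f\mid\varepsilon_{<i}]\le2R .$$
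Hence $\mathbb ED^2\le2\,\mathbb E\sum_id_i\sum_{j\ge i}d_j\le4R\,\mathbb ED\le16R^2\delta$.

Define $w_i=\mathbb E[(U_i-\bar U_i)\varepsilon_i]$. This depends on $X$ only through $x_{\le i}$. For $j\ne i$ we have $\mathbb E[(U_j-\bar U_j)\varepsilon_i]=0$, so (9) gives $w-g=\mathbb E[D\varepsilon]$.

Let $Z$ be the inner product of $\varepsilon$ with a unit vector. For $s\ge0$ we have $\mathbb E(|Z|-s)_+^2\le e^{-s^2/2}$. By Cauchy–Schwarz,
$$|\mathbb E[DZ]|\le s\,\mathbb ED+\mathbb E[D(|Z|-s)_+]\le4R\delta s+4R\sqrt\delta\,e^{-s^2/4}.$$
Taking $s=\sqrt{2\log(1/\delta)}$ proves the lemma. ∎

*Proof of Theorem 1(a).* Let $\Lambda=\log(1/\delta)>1$ and $R=\sqrt{2\Lambda}$, so that $\mathbb P\{|N|>R\}\le\delta$. Let $\psi$ clip each coordinate to $[-R,R]$. Let $f(X,y)\in\mathbb R^k$ be the average of $\psi(T)$ over the randomization of $T$. For fixed $X$, put
$$G(X)=\mathbb E[f(X,\varepsilon)\varepsilon^\top]\in\mathbb R^{k\times n}.$$
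We use the following fact repeatedly. If two distribution functions differ by at most $\delta$, the integrals of a function of total variation $t$ differ by at most $t\delta$.

*Step 1: $G$ is nearly well-adapted.* Scalar clipping has total variation $2R$, and $\mathbb E\psi(N)=0$. So each coordinate of $f$ satisfies the hypothesis of Lemma 8. We obtain a well-adapted $W$ with
$$\|W-G\|\le C\sqrt k\,\delta\Lambda\quad\text{on }\mathcal D.\tag{10}$$

*Step 2: $G$ nearly balances $A$.* Fix $X$, a coordinate $j$, and a vector $\theta$ with $\|X\theta\|=1$. Put $a=(A\theta)_j$. Under the fixed design $X$, the laws of the data at $\beta=0$ and $\beta=\theta$ have total variation distance $2\Phi(1/2)-1<0.39$. Comparing the probabilities of $\{T_j\le a/2\}$ gives
$$2\Phi(|a|/2)-1<0.39+2\delta<2\Phi(1)-1 .$$
Thus $|a|\le2$. For real $t$, define
$$F(t)=\mathbb Ef_j(X,\varepsilon+tX\theta)-\mathbb E\psi(N+ta).$$
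The hypothesis at $\beta=t\theta$ gives $|F(t)|\le2R\delta$. With $Z=\langle X\theta,\varepsilon\rangle$, a change of measure gives
$$F(t)=\mathbb E\big[f_j(X,\varepsilon)e^{tZ-t^2/2}\big]-\mathbb E\big[\psi(N)e^{taN-t^2a^2/2}\big].$$
So $F$ extends to an entire function with $|F(t)|\le2R\exp\{2(\operatorname{Im}t)^2\}$.

Apply Hadamard's three-lines theorem on the two strips $0\le\pm\operatorname{Im}t\le\sqrt\Lambda$. On these strips it gives
$$|F(t)|\le2R\delta\exp\{3\sqrt\Lambda\,|\operatorname{Im}t|\}.$$
Cauchy's estimate on the circle $|t|=\Lambda^{-1/2}$ yields $|F'(0)|\le2e^3R\delta\sqrt\Lambda$. Since $F'(0)=(GX\theta)_j-a\,\mathbb P\{|N|\le R\}$, we conclude that
$$\|(A-GX)S^{-1/2}\|\le C\sqrt k\,\delta\Lambda.\tag{11}$$

*Step 3: $G$ is nearly a contraction.* Work under the fixed design $X$ at $\beta=0$, and fix a unit vector $e$. Some coordinate of $T$ is clipped with probability at most $3k\delta$, and $\langle e,\psi(T)\rangle^2\le kR^2$ always. By the inequalities of Bessel and Jensen,
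$$\|G^\top e\|^2\le\mathbb E\langle e,\psi(T)\rangle^2\le\mathbb E\min\{\langle e,T\rangle^2,kR^2\}+3k^2R^2\delta\le1+5k^2R^2\delta .$$

Together with (10), this gives $\|W\|\le1+\gamma$ on $\mathcal D$, where $\gamma=Ck^2\delta\Lambda$. The weights $W/(1+\gamma)$ are feasible and lie within $\gamma$ of $W$. By (10) and (11), their imbalance is at most a universal multiple of $k^2\delta\Lambda$. ∎

### A.2 Proofs of Theorem 1(b, c), Proposition 2 and Corollary 3

We treat the two terms of (3) separately.

*The variance term.* Fix a unit vector $e$. Put $c_i=\langle e,w_i\rangle$ and $s_i=\sum_{j\le i}c_j^2\le1$, and let
$$\varphi_i=\mathbb E\exp\Big\{\mathrm it\sum_{j\le i}c_j\varepsilon_j-\frac{t^2}2(1-s_i)\Big\}.$$
Then $\varphi_0=e^{-t^2/2}$, and $\varphi_n$ is the characteristic function of $\langle e,\mathsf v\rangle$. Conditioning on $\mathcal G_i$ gives
$$|\varphi_i-\varphi_{i-1}|\le\mathbb E\,\big|\mathbb E[e^{\mathrm itc_i\varepsilon_i}\mid\mathcal G_i]-e^{-t^2c_i^2/2}\big|.$$
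In the Gaussian model the right side is zero, so $\mathsf v\sim N(0,I_k)$ exactly. In the general model, Taylor expansion gives
$$|\varphi_n-\varphi_0|\le(\tau|t|^3+t^4)\,\mathbb E\max_i|c_i|.\tag{12}$$

*The bias term.* Put $Q_i=\|\sum_{j\le i}x_j\varepsilon_j\|^2_{(\Sigma+S_i)^{-1}}$. When $S\succeq\Sigma$,
$$\|\mathsf b\|\le\|(A-WX)S^{-1/2}\|\sqrt{2Q_n}.\tag{13}$$

*Proof of Theorem 1(b).* By Theorem 1 of Abbasi-Yadkori et al. (2011), in the Gaussian model
$$Q_n\le\log\det(I+\Sigma^{-1}S)+2\log(1/\alpha)$$
with probability at least $1-\alpha$. Take $\alpha=r$ in (13). The claim follows because $\mathsf v$ is standard normal and $\Phi'\le(2\pi)^{-1/2}$. ∎

*Proof of Theorem 1(c).* If $WX=A$, then $\mathsf b=0$ and $\delta(T_W)=0$. Conversely, $\delta(T)=0$ gives $r^*=0$ by part (a). Feasible weights have entries in $[-1,1]$, and there are countably many prefixes. A diagonal subsequence of a minimizing sequence therefore converges to feasible weights with zero imbalance. ∎

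*Proof of Proposition 2.* We bound $Q_n$ by the recursion of Lai and Wei (1982). Replace $x_i$ by zero from the first round in which $\log\det(I+\Sigma^{-1}S_i)>H$. This changes nothing on the event (4). For the modified covariates,
$$\mathbb E[Q_i\mid\mathcal G_i]\le Q_{i-1}+x_i^\top(\Sigma+S_i)^{-1}x_i\le Q_{i-1}+\log\frac{\det(\Sigma+S_i)}{\det(\Sigma+S_{i-1})},$$
so $\mathbb EQ_n\le H$. Thus $Q_n=O_P(H)$ for the original covariates, and (13) gives $\mathsf b\to0$ in probability. By (12) and bounded convergence, $\mathsf v\Rightarrow N(0,I_k)$.

Finally, $n\hat\sigma^2=\|\varepsilon\|^2-\|X^\top\varepsilon\|^2_{S^{-1}}=\|\varepsilon\|^2-O_P(H)$. The martingale differences $\varepsilon_i^2-1$ are bounded in $L^{3/2}$, so $\|\varepsilon\|^2/n\to1$ in probability. ∎

*Proof of Corollary 3.* The first two claims follow from Theorem 1, since $H\ge\log2$.

For the last, take feasible weights with $\sqrt H\,r(W)\to0$. Replace by zero each column whose norm exceeds $\omega=(Hh)^{1/4}$. The weights stay feasible. Since $\sum_i\|w_i\|^2\le k$, the imbalance grows by at most
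$$\sqrt h\sum_{\|w_i\|>\omega}\|w_i\|\le k\sqrt h/\omega=o(H^{-1/2}).$$
Proposition 2 now applies along every sequence of parameters, admissible policies and noise laws. This gives uniform convergence. ∎

### A.3 Proof of Theorem 4

Let $c(w,X)$ be the expression in braces in (6), and let $V_\eta=\inf_w\sup_Xc(w,X)$.

*Weak duality.* Take well-adapted $w$ and a process as in (5) with objective value $Q$. By the martingale property and Cauchy–Schwarz,
$$1=\mathbb E\langle v,u_n\rangle=\mathbb E\Big[\sum_iw_i\langle x_i,u_i\rangle+\langle v-X^\top w,u_n\rangle\Big]\le\big(Q\ \mathbb E\,c(w,X)\big)^{1/2}.$$
Hence $V_\eta\ge1/\mathcal I_\eta$.

*Strong duality.* First let $\mathcal D$ be finite. Since $c$ is convex in $w$, the minimax theorem gives a law $\nu$ on $\mathcal D$ with $V_\eta=\min_w\mathbb E_\nu c(w,X)>0$. For a minimizer $w$, put
$$u=\eta^{-1}S^{-1}(v-X^\top w),\qquad u_i=\mathbb E_\nu[u\mid x_{\le i}].$$
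The first-order conditions say that $w_i=\langle x_i,u_i\rangle$ almost surely under $\nu$. Therefore
$$V_\eta=\mathbb E_\nu\Big[\sum_i\langle x_i,u_i\rangle^2+\eta\|u\|_S^2\Big]=\mathbb E_\nu\langle v,u\rangle .$$
So $(u_i/V_\eta)$ is allowed in (5) and has value $1/V_\eta$.

For countable $\mathcal D$, it follows that every finite subclass has $V_\eta\le1/\mathcal I_\eta$, where $\mathcal I_\eta$ refers to the full class. If this bound is finite, near-optimal weights for an increasing sequence of finite subclasses have bounded entries. A diagonal limit then gives the same bound on $\mathcal D$. This proves (6).

*Necessity.* Let $A=v^\top/\sqrt{V_n}$. Multiplying feasible weights by $\sqrt{V_n}$ shows that $V_\eta\le V_n(1+(r^*)^2/\eta)$. Attainability gives $r^*\to0$, and (7) follows.

*Sufficiency.* Under (7) there are $\eta_n\to0$, $\gamma_n\downarrow0$ and well-adapted $w$ such that $c(w,X)\le(1+\gamma_n)^2V_n$ on $\mathcal D$ with $\eta=\eta_n$. The weights $w/((1+\gamma_n)\sqrt{V_n})$ are feasible, and their imbalance is at most $(1+\gamma_n)\sqrt{\eta_n}+\gamma_n$. Corollary 3 applies. ∎

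Below we also use the following observation. If the covariance $\Omega$ is attainable, then so is the variance $v^\top\Omega v$ for each $v\ne0$. To see this, project the statistic on the unit vector along $\Omega^{1/2}v$.

### A.4 Proof of Theorem 5

*Sufficiency.* Let $a_j$ be the point on line $j$ with $\langle a_j,b_j\rangle=1$. Then $\sum_jb_ja_j^\top=I$, and every $x$ on line $j$ equals $\langle b_j,x\rangle a_j$. The floor gives $\sum_i\langle b_j,x_i\rangle^2\ge L$ for each $j$.

For nonzero $x_i$ on line $j$, let $t_i$ be the largest number in $[0,1]$ that keeps $\sum_{l\le i}t_l\langle b_j,x_l\rangle^2\le L$. This sum equals $L$ at time $n$. Put
$$\tilde w_i=t_i\langle b_j,x_i\rangle b_j/L,$$
and put $\tilde w_i=0$ when $x_i=0$. Then $\tilde WX=I$ and $\tilde W\tilde W^\top\preceq L^{-1}\sum_jb_jb_j^\top$. So $\sqrt L\,\Omega^{-1/2}\tilde W$ is feasible, has zero imbalance, and has columns of norm $O(L^{-1/2})$. Theorem 1(c) and Proposition 2 apply.

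*Necessity.* Suppose $\Omega/L$ is attainable. By Theorem 4,
$$v^\top\Omega v\cdot\liminf_n\mathcal I_\eta/L\ge1\quad\text{for all }v\neq0,\ \eta>0.\tag{14}$$

Assume first that $\mathcal X$ does not lie on $p$ lines. After relabeling, it contains a basis $a_1,\dots,a_p$ and a vector $a_0=\sum_jc_ja_j$ with $c_1c_2\ne0$. Define $g$ and $g'$ by
$$\langle a_1,g\rangle=\langle a_1,g'\rangle=1,\qquad g,g'\perp a_3,\dots,a_p,\qquad g\perp a_2,\qquad g'\perp a_0 .$$
Then $\langle a_2,g'\rangle=-c_1/c_2\ne0$, so $g\ne g'$. Choose $v$ with $\langle v,g-g'\rangle=1$.

Play each of $a_1,a_3,\dots,a_p$ exactly $\lceil\kappa L\rceil$ times, with $u_i=g-g'$. Then toss a fair coin. For all remaining rounds, either play $a_2$ with $u_i=2g$, or play $a_0$ with $u_i=-2g'$. For a large constant $\kappa$ and large $n$, both designs meet the floor. Every $\langle x_i,u_i\rangle$ is zero, so $\mathcal I_\eta\le4\eta\lceil\kappa L\rceil$. This contradicts (14) for small $\eta$.

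Now let $\mathcal X$ lie on $p$ lines, and fix a nonzero action on each. Fix $\gamma>0$ and $v\ne0$, and put $c_j=\langle v,b_j\rangle/\sum_l\langle v,b_l\rangle^2$. First play each line $j$ until $\sum_i\langle b_j,x_i\rangle^2$ exceeds $(1+\gamma)L$, with $u_i=\sum_jc_jb_j$. Then draw $j$ uniformly, set $u_i=pc_jb_j$, and divide the remaining rounds evenly among the other lines.

Since $S^{-1}=\sum_lb_lb_l^\top/\|b_l\|_S^2$, for large $n$ we have
$$\|S^{-1}\|\le\frac1{(1+\gamma)L}+O(1/n)\le\frac1L .$$
The process is therefore allowed in (5), and
$$\mathcal I_\eta\le(1+\gamma+o(1))(1+\eta p)\,L\Big/\sum_j\langle v,b_j\rangle^2 .$$
Letting $\gamma,\eta\downarrow0$ in (14) gives $v^\top\Omega v\ge\sum_j\langle v,b_j\rangle^2$. ∎

### A.5 Proof of Theorem 6

Here $H=O(1)$ and $h\to0$. By Corollary 3, attainability is equivalent to $r^*\to0$.

**Sufficiency.** Suppose that $F_i\succeq F_{i-1}$, $F_{i-1}\succ S_{i-1}$ and $F_i\succ S_i$. Set
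$$w_i=M_{i-1}(F_i-S_{i-1})^{-1}x_i,\qquad M_i=M_{i-1}-w_ix_i^\top,\tag{15}$$
and define the potential
$$\Psi_i=\sum_{j\le i}w_jw_j^\top+M_i(F_i-S_i)^{-1}M_i^\top .$$
With $P=F_i-S_{i-1}$ we have $M_i=M_{i-1}P^{-1}(P-x_ix_i^\top)$. Hence
$$w_iw_i^\top+M_i(F_i-S_i)^{-1}M_i^\top=M_{i-1}P^{-1}M_{i-1}^\top .$$
Since $P\succeq F_{i-1}-S_{i-1}$, it follows that $\Psi_i\preceq\Psi_{i-1}$. For a given design, let $K^*\in\mathcal K$ satisfy $\|S-K^*\|\le\rho$.

For (a), take $M_0=I$ and $F_i=K_i+2\rho I$, which gives (8). The matrix $K_i$ exists because $S_i\preceq K^*+\rho I$. It is nondecreasing in $i$, and $K_n\preceq K^*$. Thus $F_n-S\preceq3\rho I$. From $\Psi_n\preceq\Psi_0\preceq K_{\min}^{-1}\preceq\Omega$ we get
$$WW^\top\preceq\Omega,\qquad M_nM_n^\top\preceq3\rho\,\Omega .$$
So $\Omega^{-1/2}W$ is feasible with imbalance $O(\sqrt\rho)$.

For (b), let $u$ be the common value of $K^{-1}v$ on $\mathcal K_0$. By (iii), the set $\mathcal K\setminus\mathcal K_0$ is a chain. Each of its members dominates all of $\mathcal K_0$, because a member of $\mathcal K$ below a maximizer is itself a maximizer.

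Let $i_0\ge0$ be the last index at which $S_i\preceq K+\rho I$ for some $K\in\mathcal K_0$. Whether $i\le i_0$ is determined by $x_{\le i}$. Start from $M_0=(v+2\rho u)^\top$. For $i\le i_0$, use $w_i=\langle u,x_i\rangle$ and update $M_i$ as in (15). Choose $K\in\mathcal K_0$ with $S_{i_0}\preceq K+\rho I$, taking $K=K^*$ if $K^*\in\mathcal K_0$, and put $F_{i_0}=K+2\rho I$. Then
$$M_{i_0}=u^\top(F_{i_0}-S_{i_0}),\qquad\Psi_{i_0}=\langle v,u\rangle+2\rho\|u\|^2 .$$

For $i>i_0$, the set $\{K'\in\mathcal K:S_i\preceq K'+\rho I\}$ is a nonempty compact subset of $\mathcal K\setminus\mathcal K_0$. Let $F_i$ be its least element plus $2\rho I$, and use (15). The choice of $K$ affects only the analysis, so the weights are well-adapted.

In every case $F_n\preceq K^*+2\rho I$, so $F_n-S\preceq3\rho I$. Also $\Psi_n\le V+o(1)$ by (i). Hence $\|w\|^2\le V+o(1)$ and $\|v-X^\top w\|\to0$, uniformly on $\mathcal D$. Rescaling gives $r^*\to0$.

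**Necessity.** Suppose $V$ is attainable for $\langle v,\beta\rangle$. By Corollary 3 there are well-adapted $w$ with $\|w\|^2\le V$ and $\|v-X^\top w\|\to0$, uniformly on $\mathcal D$.

Consider a finite rooted tree whose edges carry positive semidefinite matrices $G_e$. Call a vector $z$ *balanced* on the tree if there are $z_e\in\operatorname{range}(G_e)$ that sum to $z$ along every path from the root to a leaf.

*Step 1: if the labels along every such path sum to a member of $\mathcal K$, then $v$ is balanced.*

For each edge, choose a block of $O(\rho^{-2})=o(n)$ rational vectors of norm at most $\rho$ whose Gram matrix is $G_e+o(\rho)$. Concatenate the blocks along each path and pad with zeros. For large $n$ these designs lie in $\mathcal D$.

Let $z_{e,n}$ be the sum of $w_ix_i$ over block $e$. Because $w$ is well-adapted, it is the same for all paths through $e$. For every vector $\theta$, Cauchy–Schwarz gives
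$$\langle\theta,z_{e,n}\rangle^2\le V\,\theta^\top G_e\theta+o(1).$$
So along a subsequence each $z_{e,n}$ converges to a vector in the range of $G_e$. The limits sum to $v$ along every path.

For a single edge labeled $K$, the same designs give $v^\top K^{-1}v=\lim\|X^\top w\|_{S^{-1}}^2\le V$. This proves (i).

*Step 2: for incomparable $P_1,P_2\succ0$, there is a tree $\mathcal T(P_1,P_2)$ with path sums in $\{P_1,P_2\}$ on which every balanced $z$ satisfies $P_1^{-1}z=P_2^{-1}z$.*

The quadratic form of $P_1^{-1}-P_2^{-1}$ is indefinite, so its zeros span $\mathbb R^p$. Indeed, in coordinates where it is diagonal with entries $\pm1$ and $0$, it vanishes on $e_i\pm e_j$ for entries of opposite sign, and on the coordinate vectors with entry $0$. Hence there is a basis of vectors $g$ with
$$g^\top P_1^{-1}g=g^\top P_2^{-1}g=1 .$$
For each basis vector, attach to the root an edge labeled $gg^\top$, followed by two alternative edges labeled $P_1-gg^\top$ and $P_2-gg^\top$.

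The matrix $P_l-gg^\top$ is positive semidefinite and annihilates $P_l^{-1}g$. If $z$ is balanced and the first edge carries the vector $cg$, then $c=\langle g,P_l^{-1}z\rangle$ for both $l=1$ and $l=2$. As $g$ runs through a basis, $P_1^{-1}z=P_2^{-1}z$.

Combining Steps 1 and 2,
$$K^{-1}v=K'^{-1}v\quad\text{whenever }K,K'\in\mathcal K\text{ are incomparable.}\tag{16}$$

*Step 3: if $P_0,P_1,P_2\in\mathcal K$, where $P_1,P_2$ are incomparable and both dominate $P_0$, then $P_0^{-1}v=P_1^{-1}v$.*

By (16), put $u=P_1^{-1}v=P_2^{-1}v$. The three matrices are distinct. So, outside three proper subspaces of vectors $g$, the vectors $P_0^{-1}g$, $P_1^{-1}g$ and $P_2^{-1}g$ are distinct. Take such a $g$, scaled so that $g^\top P_0^{-1}g=1$. For $l=1,2$ we then have $g^\top P_l^{-1}g<1$, and so $P_l-gg^\top\succ0$.

Form a tree with a first edge labeled $gg^\top$. Below it, attach both a leaf edge labeled $P_0-gg^\top$ and the tree $\mathcal T(P_1-gg^\top,P_2-gg^\top)$. By Step 1, $v$ is balanced. Let the first edge carry $cg$.

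The leaf edge forces $c=\langle g,P_0^{-1}v\rangle$. By Step 2, the vector $u'=(P_l-gg^\top)^{-1}(v-cg)$ is the same for $l=1,2$. Rearranging,
$$u'-u=(\langle g,u'\rangle-c)\,P_l^{-1}g,\qquad l=1,2 .$$
Since $P_1^{-1}g\ne P_2^{-1}g$, the scalar factor is zero. So $u'=u$ and $c=\langle g,u\rangle$. Thus $\langle g,P_0^{-1}v-u\rangle=0$ for a dense set of directions $g$, which proves the claim.

*Step 4: conclusion.* Let $K,K'\in\mathcal K_0$. If they are incomparable, (16) applies. If they are comparable, then $K^{-1}-K'^{-1}$ is semidefinite and its quadratic form vanishes at $v$, so it annihilates $v$. This proves (ii).

By (16), a matrix outside $\mathcal K_0$ is comparable with every member of $\mathcal K_0$, and therefore dominates it. If two matrices outside $\mathcal K_0$ were incomparable, Step 3 with $P_0\in\mathcal K_0$ would make them maximizers. This proves (iii).

Finally, suppose the covariance $\Omega$ is attainable. Then (16) holds for every $v$, so $\mathcal K$ has no incomparable pair. Condition (i) for every $v$ gives $\Omega\succeq K_{\min}^{-1}$. ∎

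### A.6 Proof of Theorem 7

On $\mathcal D$ we have $cm^2I\preceq S\preceq Cm^2I$ for large $m$, so $H=O(1)$ and $h\to0$. Put $J^*=\min_{\langle v,u\rangle=1}J_1(u)>0$. By Theorem 4 it is enough to prove
$$\inf_{\eta>0}\limsup_m\frac{\mathcal I_\eta}{m^2}\le J^*,\qquad\liminf_m\frac{\mathcal I_\eta}{m^2}\ge J^*\ \text{ for every }\eta>0.\tag{17}$$

*First inequality.* Fix $\gamma>0$ and start the martingale at a minimizer of $J_1$ on the hyperplane. At the start of phase $b$, split its current value $u$ into a finitely supported random vector $u'$ with
$$\mathbb Eu'=u,\qquad\mathbb E[q_b(u')+J_{b+1}(u')]\le J_b(u)+\gamma .$$
This is possible by the definition of the convex envelope. Keep the value $u'$ throughout the phase. In each block, play actions whose average Gram matrix is within $O(1/m)$ of a matrix attaining $q_b(u')$. The design lies in $\mathcal D$ for large $m$, and summing over phases gives
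$$\mathcal I_\eta/m^2\le J^*+B\gamma+C_\gamma\eta+o(1).$$
Let $\eta\downarrow0$ and then $\gamma\downarrow0$.

*Second inequality.* Fix $\eta$, and take a process in (5) with value $Q\le J^*m^2$; other processes need no argument. Then $\mathbb E\|u_n\|^2=O(1/\eta)$. Put $u_0=\mathbb Eu_n$, and let $\bar u_i$ be the value of the martingale just before the block containing $i$. Martingale increments are orthogonal, so
$$\mathbb E\sum_i\langle x_i,u_i-\bar u_i\rangle^2\le Cm\,\mathbb E\|u_n\|^2=o(m^2).$$
On a block of phase $b$ with starting value $\bar u$, the definition of $\mathcal D$ gives
$$\sum_{i\in\text{block}}\langle x_i,\bar u\rangle^2\ge m\big(q_b(\bar u)-m^{-1/3}\|\bar u\|^2\big).$$
By the triangle inequality in $L^2$, uniformly over such processes,
$$\frac Q{m^2}\ge\sum_{b=1}^B\frac1m\sum_{\text{blocks of phase }b}\mathbb E\,q_b(\bar u)-o(1).$$
Now use $q_b\ge J_b-J_{b+1}$, and apply Jensen's inequality to each of these two convex functions. For every block of phase $b$,
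$$\mathbb E\,q_b(\bar u)\ge\mathbb EJ_b(u_{(b-1)m^2})-\mathbb EJ_{b+1}(u_{bm^2}).$$
The sum over $b$ telescopes to $J_1(u_0)\ge J^*$. This proves (17).

Finally, let $B=1$ and put
$$q^*=\min_{\langle v,u\rangle=1}q_1(u)=\Big(\max_{K\in\mathcal C_1}v^\top K^{-1}v\Big)^{-1}.$$
By homogeneity, the convex function $q^*\langle v,u\rangle^2$ lies below $q_1$, and hence below $J_1$. Since also $J_1\le q_1$, we get $J^*=q^*$. ∎
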